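# A Note on an Exact Existence Criterion for Smoothed $P_0\cap Q_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Chen and Mangasarian replaces a complementarity problem by the equations $e^{-\alpha x_i}+e^{-\alpha y_i}=1$, $y=f(x)$. Yoshise and Kato showed that these equations are solvable for monotone linear problems with a feasible-interior point. We consider continuous $P_0$-functions whose strictly feasible shifted problems are solvable. For these functions, we prove that the equations have a solution, necessarily unique, if and only if the corresponding strict inequalities have one. In the linear case, this statement holds for all constant vectors and all $\alpha>0$ exactly when the matrix belongs to $P_0\cap Q_0$. For such a matrix and a strictly feasible problem, the solution exists precisely when $\alpha$ exceeds a threshold, which is given by an entropy formula. Under the same assumptions, analogous criteria hold for the weighted centers of interior-point methods.

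**Keywords.** Complementarity problems, noninterior continuation methods, weighted centers, $P_0$-functions, $Q_0$-matrices.

## 1 Introduction

Given a mapping $f$, the complementarity problem asks for $(x,y)\in\mathbb R^{2n}$ with

$$(x,y)\ge 0,\quad x_iy_i=0\ (i=1,\dots,n),\quad y=f(x). \tag{1}$$

The problem is *linear* if $f(x)=Mx+q$. A pair $(\bar x,\bar y)>0$ with $\bar y=f(\bar x)$ is a *feasible-interior point*, and a problem which has one is *strictly feasible*. Vector inequalities are read componentwise, $\mathbf 1$ is the vector of ones, and $(s)_+=\max\{s,0\}$.

The complementarity conditions can be written as $x_i-(x_i-y_i)_+=0$. Chen and Mangasarian [5] replaced the plus function by a primitive of the sigmoid function,

$$p(s,\alpha)=\frac1\alpha\log(1+e^{\alpha s}),\qquad \alpha>0,$$

and proposed to follow the solution of

$$x_i-p(x_i-y_i,\alpha)=0\ (i=1,\dots,n),\quad y=f(x) \tag{2}$$

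as $\alpha\to\infty$. The $i$th equation is equivalent to $e^{-\alpha x_i}+e^{-\alpha y_i}=1$. Every solution of (2) is therefore a feasible-interior point, and only the values of $f$ on the open orthant $\mathbb R^n_{++}$ matter. For linear problems, a solution was obtained in [5] from the following condition.

**Condition 1.1.** *$M$ is a $P_0$-matrix (its principal minors are nonnegative) and an $R_0$-matrix (for $q=0$, problem (1) has only the zero solution).*

Yoshise and Kato [15, Theorem 2.4] reached the same conclusion, for every $\alpha>0$, from a different one.

**Condition 1.2.** *$M$ is positive semidefinite, and a feasible-interior point exists.*

The later results known to us are of two kinds. Results of the first kind give a smoothing path, or the path of centers, for *all* values of the parameter. They assume monotonicity, the $P_*$ property, or another hypothesis which bounds the path in advance ([4, 12, 13, 16], etc.). Results of the second kind, notably those of Gowda and Tawhid [10], apply to continuous $P_0$-functions whose solution set is nonempty and bounded. They give the path for *sufficiently large* $\alpha$.

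In the linear case, (2) is also a posynomial system in the variables $e^{-\alpha x_i}$. Akian et al. [3] solve such systems by geometric programming when the exponents are pointed and admit a colorful vector. Deshpande and Müller [7] characterize the existence of a unique nondegenerate solution. Both results concern systems which are solvable for all positive coefficients.

However, solvability can depend on $\alpha$. Take

$$M=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $M$ is a $P_0$-matrix and the problem is strictly feasible. System (2) forces $x_2=(\log 2)/\alpha$ and $y_1=1-x_2>0$, so it is solvable exactly when $\alpha>\log 2$. The results above do not locate such a threshold. We shall do so by comparing (2) with the inequalities

$$e^{-\alpha x_i}+e^{-\alpha y_i}<1\ (i=1,\dots,n),\quad y=f(x), \tag{3}$$

which form a convex system when $f$ is linear. Our assumption is as follows.

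**Condition 1.3.** **(i)** *$f$ is a continuous $P_0$-function on $\mathbb R^n_{++}$, i.e., for any two distinct points $x,x'>0$ there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x'_i)(f_i(x)-f_i(x'))\ge0$.*

**(ii)** *For every $(a,b)>0$ such that $x>a$ and $f(x)>b$ for some $x$, the shifted problem*

$$\min\{z_i-a_i,\ f_i(z)-b_i\}=0\quad(i=1,\dots,n) \tag{4}$$

*has a solution $z$.*

A matrix $M$ is a *$Q_0$-matrix* if the linear problem (1) is solvable for every $q$ for which the system $x\ge0$, $Mx+q\ge0$ is consistent. The class $P_0\cap Q_0$ was characterized by Aganagić and Cottle [2], and Condition 1.3 is a nonlinear version of it. The class contains the matrices of Conditions 1.1 and 1.2, all row sufficient matrices, and all $P_0$-matrices with nonpositive off-diagonal entries, such as the one above (see Chapter 3 of [6]). Among nonlinear mappings, Condition 1.3 holds for continuous monotone mappings and continuous off-diagonally antitone $P_0$-functions [14], and for continuous $P_*$-mappings on $\mathbb R^n$ [17].

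In Section 2, we prove that under Condition 1.3, **(2) has a solution if and only if (3) is consistent**. We also show that, given (i), part (ii) is necessary for this criterion to hold for all shifts of $f$. Section 3 treats linear problems. It identifies $P_0\cap Q_0$ as the exact class for the criterion together with uniqueness, and it computes the threshold. The theorem of Yoshise and Kato is a case in which the threshold vanishes. Section 4 contains examples.

## 2 The existence of the approximate solution

We call $g(x)=(g_1(x_1),\dots,g_n(x_n))$ a *smoothing mapping* if each $g_i$ is a decreasing bijection of $(0,\infty)$ onto itself. Each $g_i$ then extends continuously to $[0,\infty]$, with $g_i(0)=\infty$ and $g_i(\infty)=0$. If every $g_i$ equals

$$\gamma_\alpha(s)=-\frac1\alpha\log(1-e^{-\alpha s}),$$

then (2) and (3) read $f(x)=g(x)$ and $f(x)>g(x)$, respectively. The choice $g_i(s)=w_i/s$ with $w>0$ gives the equations $x_iy_i=w_i$ of a weighted center.

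We begin with a standard fact (cf. [10, 12]).

**Lemma 2.1.** *Suppose that (i) of Condition 1.3 holds. Let each $\phi_i:(0,\infty)\times\mathbb R\to\mathbb R$ be continuous, strictly increasing in its first argument and nondecreasing in its second. Then the mapping $\Phi$ given by $\Phi_i(x)=\phi_i(x_i,f_i(x))$ is a homeomorphism of $\mathbb R^n_{++}$ onto an open subset of $\mathbb R^n$.*

*Proof:* Let $x\neq x'$. After exchanging the two points if necessary, there is an $i$ with $x_i>x_i'$ and $f_i(x)\ge f_i(x')$. Hence $\Phi_i(x)>\Phi_i(x')$. Thus $\Phi$ is continuous and injective, and Brouwer's theorem on invariance of domain applies. ∎

The next lemma is the main step. It compares a sequence with the solution of an auxiliary problem in order to produce a sign reversal. Such a comparison was used in [1] for $P_0$-matrices whose problems are all solvable, and the points $z^k$ below are formed as in [9]. In our setting the auxiliary problem must remain strictly feasible, and we arrange this by an extremal choice.

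**Lemma 2.2.** *Suppose that Condition 1.3 holds. Let $x^k>0$, and let $(x^k,f(x^k))$ converge to $(\hat x,\hat y)\in[0,\infty]^{2n}$. Assume the following.*

**(a)** *For each $i$, if $\hat x_i$ and $\hat y_i$ are both finite, then both are positive.*

**(b)** *There is a $u>0$ with $f(u)>0$ such that, for each $i$, $u_i>\hat x_i$ or $f_i(u)>\hat y_i$.*

*Then $(\hat x,\hat y)$ is finite. Consequently $\hat x>0$ and $\hat y=f(\hat x)$.*

*Proof:* Let $U$ be the set of all vectors $u$ as in (b), and put $X(u)=\{i:u_i>\hat x_i\}$. Fix a $u\in U$ for which $X=X(u)$ has the largest cardinality, and let $J=\{i:\hat y_i=\infty\}$. By (b), we have $J\subset X$, and $f_i(u)>\hat y_i$ for $i\notin X$. By (a), $\hat x_i$ and $\hat y_i$ are finite and positive for $i\in X\setminus J$. We can therefore choose $(a,b)$ so that

$$
\begin{array}{lll}
a_i=\hat x_i, & 0<b_i<\min\{\hat y_i,f_i(u)\} & (i\in X\setminus J),\\[2pt]
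\hat x_i<a_i<u_i,\quad & 0<b_i<f_i(u) & (i\in J),\\[2pt]
0<a_i<u_i, & \hat y_i<b_i<f_i(u) & (i\notin X).
\end{array}
$$

Then $0<(a,b)<(u,f(u))$, so (4) has a solution $z$. In particular $z\ge a>0$ and $f(z)\ge b>0$.

Let $u'=z+\delta\mathbf 1$ with a small $\delta>0$. We have $u_i'>\hat x_i$ for $i\in X$. By continuity, $f(u')>0$, and $f_i(u')>\hat y_i$ for $i\notin X$. Thus $u'\in U$ and $X(u')\supset X$. The choice of $u$ forces $X(u')=X$, and hence

$$z_i<\hat x_i,\quad f_i(z)>\hat y_i\qquad(i\notin X). \tag{5}$$

It follows that $E=\{i:z_i=\hat x_i\}$ is contained in $X\setminus J$. Moreover,

$$z_i>\hat x_i,\quad f_i(z)<\hat y_i\qquad(i\in X\setminus E). \tag{6}$$

This is clear for $i\in J$. For the other indices in (6), we have $z_i>a_i$, so (4) gives $f_i(z)=b_i<\hat y_i$.

Define $z^k>0$ by $z^k_i=x^k_i$ for $i\in E$ and $z_i^k=z_i$ for $i\notin E$. Then $z^k\to z$ and $f(z^k)\to f(z)$. By (5) and (6), for all large $k$,

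$$(z_i^k-x_i^k)\bigl(f_i(z^k)-f_i(x^k)\bigr)<0\qquad(i\notin E).$$

Since $z^k$ and $x^k$ agree on $E$, this contradicts the $P_0$ property unless $E$ contains every index. Hence every index lies in $X\setminus J$, and $(\hat x,\hat y)$ is finite. The last assertion follows from (a) and the continuity of $f$. ∎

We can now prove the main theorem.

**Theorem 2.3.** *Suppose that Condition 1.3 holds, and let $g$ be a smoothing mapping. The equation $f(x)=g(x)$ has a solution $x>0$ if and only if $f(\bar x)>g(\bar x)$ for some $\bar x>0$. The solution is unique. In particular:*

**(i)** *For each $\alpha>0$, system (2) has a solution if and only if (3) is consistent.*

**(ii)** *For each $w>0$, some feasible-interior point satisfies $x_iy_i=w_i$ for all $i$ if and only if some feasible-interior point satisfies $x_iy_i>w_i$ for all $i$.*

*Proof:* By Lemma 2.1, $F=f-g$ is a homeomorphism of $\mathbb R^n_{++}$ onto an open set $W$. This gives uniqueness. It also gives the "only if" part, because an open set containing $0$ contains a positive vector.

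Now let $r=F(\bar x)>0$, and assume that $0\notin W$. The set $\{t\in[0,1]:tr\notin W\}$ is nonempty and closed, and its largest element $\tau$ is less than $1$. Take $t_k\in(\tau,1]$ with $t_k\to\tau$, and put $x^k=F^{-1}(t_kr)$. Along a subsequence, $x^k\to\hat x\in[0,\infty]^n$, and then

$$f(x^k)=g(x^k)+t_kr\ \to\ \hat y=g(\hat x)+\tau r\in[0,\infty]^n.$$

We check the assumptions of Lemma 2.2. If $\hat x_i$ and $\hat y_i$ are finite, then $0<\hat x_i<\infty$ and $\hat y_i\ge g_i(\hat x_i)>0$. This is (a). Next, $f(\bar x)>0$, and $\bar x_i\le\hat x_i$ implies

$$\hat y_i\le g_i(\bar x_i)+\tau r_i<g_i(\bar x_i)+r_i=f_i(\bar x).$$

This is (b) with $u=\bar x$. The lemma yields $\hat x\in\mathbb R^n_{++}$ and $F(\hat x)=\tau r$, contrary to $\tau r\notin W$. ∎

**Corollary 2.4.** *Suppose that Condition 1.3 holds and that a feasible-interior point exists. Let $\beta$ be the smallest component of this point. Then there is an $\alpha^*\in[0,(\log2)/\beta]$ such that (2) is solvable exactly when $\alpha>\alpha^*$. The solution $(x(\alpha),y(\alpha))$ is continuous in $\alpha$. If $\alpha^*>0$, its norm tends to infinity as $\alpha\downarrow\alpha^*$.*

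*Proof:* A solution of (3) is positive. It therefore remains a solution when $\alpha$ is increased, and also when $\alpha$ is slightly decreased. The given point satisfies (3) if $\alpha\beta>\log2$. Theorem 2.3 now gives the first assertion.

The mapping $(x,\alpha)\mapsto((f_i(x)-\gamma_\alpha(x_i))_i,\alpha)$ is continuous and injective on $\mathbb R^{n+1}_{++}$. Its inverse is continuous by invariance of domain, which proves the second assertion.

Finally, if $\alpha^*>0$, a finite accumulation point as $\alpha\downarrow\alpha^*$ would satisfy $e^{-\alpha^*x_i}+e^{-\alpha^*y_i}=1$ for all $i$. It would thus be positive and would solve (2) at $\alpha^*$, which is impossible. ∎

This recovers the existence of the whole path for strictly feasible monotone nonlinear problems. Indeed, $x_i(\alpha)y_i(\alpha)\le C/\alpha^2$, where $C=\sup_{s>0}s\gamma_1(s)<\infty$. Monotonicity then gives

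$$\bar y^Tx(\alpha)+\bar x^Ty(\alpha)\le nC/\alpha^2+\bar x^T\bar y.$$

The path cannot diverge at a positive value of $\alpha$, so $\alpha^*=0$.

The next theorem shows that (ii) of Condition 1.3 is exactly what the criterion requires.

**Theorem 2.5.** *Suppose that (i) of Condition 1.3 holds. Then (ii) holds if and only if, for every $(a,b)>0$ and $\alpha>0$, system (2) for the mapping $x\mapsto f(x+a)-b$ is solvable whenever system (3) for this mapping is consistent.*

*Proof:* The shifted mappings inherit Condition 1.3, so the "only if" part follows from Theorem 2.3. For the converse, define on $\mathbb R^n_{++}$

$$\Psi_i(x;a,b,\alpha)=1-e^{-\alpha(x_i-a_i)}-e^{-\alpha(f_i(x)-b_i)}.$$

The hypothesis says that $\Psi(\cdot\,;a,b,\alpha)$ has a zero whenever one of its values is a positive vector.

Let $0<(a,b)<(\bar x,f(\bar x))$. For all large integers $k$, we have $\Psi(\bar x;a,b,k)>0$. Hence $\Psi(\cdot\,;a,b,k)$ has a zero $x^k$, and this zero satisfies

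$$0<\min\{x_i^k-a_i,\ f_i(x^k)-b_i\}\le(\log2)/k.$$

Along a subsequence, $(x^k,f(x^k))\to(\hat x,\hat y)\in[0,\infty]^{2n}$, where $\min\{\hat x_i-a_i,\hat y_i-b_i\}=0$ for all $i$.

Fix $\alpha$ so large that $\Psi(\bar x;a,b,\alpha)>0$ and that $(\log2)/\alpha$ is smaller than every component of $(a,b)$. With the convention $e^{-\infty}=0$, put

$$s_i=\frac1\alpha\log\left(e^{-\alpha(\hat x_i-a_i)}+e^{-\alpha(\hat y_i-b_i)}\right)\in\Bigl[0,\frac{\log2}{\alpha}\Bigr].$$

Then $(a-s,b-s)>0$. The mapping $\Phi=\Psi(\cdot\,;a-s,b-s,\alpha)$ satisfies $\Phi(\bar x)>0$, so it has a zero $x^*$. By the choice of $s$, we also have $\Phi(x^k)\to0$. Lemma 2.1 now gives $x^k\to x^*$. Thus $(\hat x,\hat y)=(x^*,f(x^*))$, and $x^*$ solves (4). ∎

## 3 The linear case

Throughout this section, $f(x)=Mx+q$. We first determine the matrices for which the criterion is valid.

**Theorem 3.1.** *For an arbitrary square matrix $M$, the following are equivalent.*

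**(i)** *$M\in P_0\cap Q_0$.*

**(ii)** *For every $q$ and every $\alpha>0$, system (2) has exactly one solution if (3) is consistent, and no solution otherwise.*

**(iii)** *$M$ is a $P_0$-matrix, and the set $R$ of all $q$ for which (2) is solvable with $\alpha=1$ is convex.*

*Proof:* (i)⇒(ii). An affine mapping with a $P_0$-matrix is a $P_0$-function, by the theorem of Fiedler and Pták [6, Theorem 3.4.2]. In the variable $z-a$, problem (4) is the linear problem with constant vector $q+Ma-b$. Hence Condition 1.3 holds, and Theorem 2.3 applies.

(ii)⇒(iii). By (ii), $R$ coincides with the convex set

$$C=\{y-Mx:\ e^{-x_i}+e^{-y_i}<1\ (i=1,\dots,n)\}. \tag{7}$$

Assume that a principal minor $\det M_{SS}$ is negative. Let $D$ be the diagonal matrix with entries $1/t$ on $S$ and $t$ elsewhere. For large $t$, we have $\det(M+D)<0$ and $\det(M+tI)>0$. By continuity, there are $d>0$ and $\xi\ne0$ with $(M\xi)_i=-d_i\xi_i$ for all $i$.

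If $\xi_i\neq0$, the function $s\mapsto\gamma_1(s)-\gamma_1(s+|\xi_i|)$ takes every positive value. We can thus choose $x_i,x_i'>0$ with

$$x_i-x_i'=\xi_i,\qquad\gamma_1(x_i)-\gamma_1(x_i')=-d_i\xi_i.$$

If $\xi_i=0$, take $x_i=x_i'=1$. For $q_i=\gamma_1(x_i)-(Mx)_i$ and $\alpha=1$, both $x$ and $x'$ give solutions of (2). This contradicts (ii).

(iii)⇒(i). Let $K$ be the set of all $q$ for which (1) is solvable. Applying the functions componentwise, we have

$$K=\{(-z)_+-M(z)_+:z\in\mathbb R^n\},\qquad R=\{p(-z,1)-Mp(z,1):z\in\mathbb R^n\}.$$

The set $K$ is a finite union of polyhedral cones, so it is a closed cone. Since $0<p(s,1)-(s)_+\le\log2$, there is a constant $c$ such that each point of either set is within distance $c$ of the other set.

Let $q,q'\in K$ and $t>0$. By the convexity of $R$, the point $t(q+q')/2$ is within distance $c$ of $R$, and hence within distance $2c$ of $K$. Dividing by $t$ and letting $t\to\infty$, we obtain $(q+q')/2\in K$. Thus $K$ is a convex cone. It contains the columns of $I$ and of $-M$, so it contains $y-Mx$ for all $(x,y)\ge0$. This means that $M\in Q_0$. ∎

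The convexity of (3) leads to a formula for the threshold. With $0\log0=0$, define

$$\mathcal D=\{(u,v)\ge0:\ v=-M^Tu,\ \mathbf 1^Tu=1\},$$

$$h(s,t)=(s+t)\log(s+t)-s\log s-t\log t\qquad(s,t\ge0).$$

The set $\mathcal D$ is compact and may be empty. The function $h$ is continuous and nonnegative, and it vanishes exactly when $st=0$.

**Theorem 3.2.** *Let $M\in P_0\cap Q_0$.*

**(i)** *System (2) has a solution if and only if*

$$\alpha\,q^Tu>\sum_{i=1}^nh(u_i,v_i)\quad\text{for all }(u,v)\in\mathcal D. \tag{8}$$

**(ii)** *If a feasible-interior point exists, the threshold of Corollary 2.4 is*

$$\alpha^*=\max_{(u,v)\in\mathcal D}\ \frac{\sum_{i=1}^nh(u_i,v_i)}{q^Tu}, \tag{9}$$

*with $\alpha^*=0$ if $\mathcal D$ is empty. Moreover, the path remains bounded as $\alpha\to\infty$, and its accumulation points as $\alpha\to\infty$ solve (1).*

**(iii)** *The weighted center for $w>0$ exists if and only if $q^Tu>2\sum_i\sqrt{w_iu_iv_i}$ for all $(u,v)\in\mathcal D$.*

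*Proof:* (i) By Theorem 3.1, (2) is solvable exactly when $\alpha q$ belongs to the set $C$ in (7). This set is the image of a nonempty open convex set under a surjective linear mapping, so it is nonempty, open and convex. By separation, $\alpha q\in C$ if and only if $\alpha q^Tu>\inf_{c\in C}c^Tu$ for every $u\ne0$. With $v=-M^Tu$,

$$\inf_{c\in C}c^Tu=\sum_{i=1}^n\inf\{u_iy_i+v_ix_i:\ e^{-x_i}+e^{-y_i}<1\}.$$

The sum is $-\infty$ unless $(u,v)\ge0$. If $(u,v)\ge0$, its $i$th term equals

$$\inf_{0<\theta<1}\{-u_i\log\theta-v_i\log(1-\theta)\}=h(u_i,v_i).$$

Normalizing $u$ gives (8).

(ii) If $(\bar x,\bar y)$ is a feasible-interior point, then $q^Tu=\bar y^Tu+\bar x^Tv>0$ on $\mathcal D$. Hence (9) follows from (8).

Let $\alpha_k\to\infty$ be any sequence along which the path converges in $[0,\infty]^{2n}$. We have

$$0<\min\{x_i(\alpha_k),y_i(\alpha_k)\}\le(\log2)/\alpha_k.$$

Apply Lemma 2.2 to the mapping $x\mapsto f(x-\mathbf 1)+\mathbf 1$, the points $x(\alpha_k)+\mathbf 1$, and the vector $\bar x+\mathbf 1$. The smaller member of each limiting pair equals $1$, so (a) and (b) hold. The limit of the path is therefore finite, and it solves (1). Since $[0,\infty]^{2n}$ is compact, this proves both assertions.

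(iii) Use Theorem 2.3(ii) and repeat the proof of (i). For $u_i,v_i\ge0$, the infimum of $u_iy_i+v_ix_i$ subject to $x_i,y_i>0$ and $x_iy_i>w_i$ is $2\sqrt{w_iu_iv_i}$. ∎

Both earlier linear theorems follow. Under Condition 1.1, problem (1) is solvable for every constant vector [6, Theorem 3.9.22]. Thus $M\in Q_0$, and feasibility for the vector $-\mathbf 1$ shows that $\mathcal D$ is empty. Hence (8) always holds.

Under Condition 1.2, we have $M\in P_0\cap Q_0$, and $0\le u^Tv=-u^TMu\le0$ on $\mathcal D$. Every term $h(u_i,v_i)$ then vanishes, and (9) gives $\alpha^*=0$. This is Theorem 2.4 of [15]. The same conclusion holds for strictly feasible problems with a row sufficient matrix, since for such a matrix the inequalities $u_i(M^Tu)_i\le0$ $(i=1,\dots,n)$ are by definition all equalities.

By the proof of Theorem 3.1, uniqueness fails for some $q$ if $M\notin P_0$. The existence assertion extends further. Recall that $M$ is *semimonotone* if every nonzero $d\ge0$ has an index $i$ with $d_i>0$ and $(Md)_i\ge0$. The proof below starts from the truncation argument of Eaves [8].

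**Theorem 3.3.** *Let $M$ be semimonotone. Suppose that the solution set of (1) is bounded for every constant vector for which (1) is strictly feasible. Then, for every $q$ and $\alpha>0$, system (2) has a solution whenever (3) is consistent.*

*Proof:* Put $\Phi_i(x)=-\alpha^{-1}\log(e^{-\alpha x_i}+e^{-\alpha f_i(x)})$, so that

$$0<\min\{x_i,f_i(x)\}-\Phi_i(x)\le(\log2)/\alpha. \tag{10}$$

Let $\Phi(\bar x)>0$, and assume that $\Phi$ has no zero. A variational inequality with a continuous mapping on a nonempty compact convex set is solvable [11]. Applied to $\Phi$ on $\{x\ge0:\mathbf 1^Tx\le k\}$, this gives a point $x^k$ of that set and a multiplier $\theta_k\ge0$ with

$$\Phi(x^k)+\theta_k\mathbf 1\ge0,\qquad x_i^k(\Phi_i(x^k)+\theta_k)=0,\qquad\theta_k(k-\mathbf 1^Tx^k)=0.$$

By (10), $\Phi_i(x^k)<0$ if $x_i^k=0$. Hence $-\theta_k\mathbf 1\le\Phi(x^k)\le0$. Since $\Phi$ has no zero, $\theta_k>0$ and $\mathbf 1^Tx^k=k$.

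Along a subsequence, $x^k/k$ tends to a nonzero $d\ge0$, and $\Phi(x^k)/k\to\min\{d,Md\}$ by (10). Take an index $i$ with $d_i>0$ and $(Md)_i\ge0$. For large $k$, we have $-\theta_k/k=\Phi_i(x^k)/k$, and the right-hand side has a nonnegative limit. Thus $\theta_k/k\to0$, and $\min\{d,Md\}=0$.

Fix $k$ so large that $\xi=\bar x-x^k$ satisfies $\xi_i<0$ whenever $d_i>0$, and $(M\xi)_i<0$ whenever $(Md)_i>0$. Since $\Phi(\bar x)>\Phi(x^k)$, each index satisfies $\xi_i>0$ or $(M\xi)_i>0$. Define $(x^0,y^0)$ as follows.

- If $\xi_i>0$, put $(x_i^0,y_i^0)=(0,1)$. In this case $d_i=0$.
- Otherwise, put $(x^0_i,y^0_i)=(1,0)$. In this case $(M\xi)_i>0$ and $(Md)_i=0$.

Consider (1) with the constant vector $y^0-Mx^0$. For small $\varepsilon>0$, the point $x^0+\varepsilon\xi$ gives a feasible-interior point. On the other hand, $x^0+td$ gives a solution for every $t\ge0$. This contradicts the boundedness assumption. ∎

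## 4 Examples

The following three problems illustrate the criterion and the role of the assumptions.

**(P1):**

$$M=\begin{pmatrix}0&-1&-1\\1&1&0\\0&-1&1\end{pmatrix}\quad\text{and}\quad q=\begin{pmatrix}1\\0\\1\end{pmatrix}.$$

The principal minors of this irreducible matrix are $0,1,1,1,0,1,2$, so $M\in P_0$. To see that $M\in Q_0$, let $q$ be arbitrary for the moment. Feasibility implies $q_1\ge(-q_3)_+$. For $x_1\ge0$, the choices $x_2=(-q_2-x_1)_+$ and $x_3=(x_2-q_3)_+$ satisfy the last two complementarity conditions. The resulting $y_1$ is continuous in $x_1$ and equals $q_1-(-q_3)_+\ge0$ for large $x_1$. The first condition can therefore be met as well.

The elements of $\mathcal D$ are positive multiples of $u=(1,0,\theta)$, $v=(0,1+\theta,1-\theta)$ with $0\le\theta\le1$. Thus (8) becomes

$$\alpha q_1>\max_{0\le\theta\le1}\{h(\theta,1-\theta)-\alpha q_3\theta\}=\log(1+e^{-\alpha q_3}).$$

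For the given $q$, we obtain $\alpha^*=\log\frac{1+\sqrt5}{2}$.

**(P2):**

$$M=\begin{pmatrix}0&1\\0&1\end{pmatrix}\quad\text{and}\quad q=\begin{pmatrix}-1\\0\end{pmatrix}.$$

Here $M\in P_0$, but (1) is feasible and unsolvable, so $M\notin Q_0$. For every $\alpha$, a large multiple of $\mathbf 1$ satisfies (3). System (2), however, requires $y_1=(\log2)/\alpha-1>0$. It is solvable only for $\alpha<\log2$. Thus both the criterion and the conclusion of Corollary 2.4 can fail without (ii) of Condition 1.3.

**(P3):**

$$f(x)=(x_1x_2-1,\ x_2).$$

This is a $P_0$-function on $\mathbb R^2_{++}$: use the index $2$ if $x_2\ne x_2'$, and the index $1$ otherwise. Problem (4) is solved by $z_2=\max\{a_2,b_2\}$ and $z_1=\max\{a_1,(1+b_1)/z_2\}$, so Condition 1.3 holds. A large multiple of $\mathbf 1$ satisfies (3), and hence (2) is solvable for every $\alpha>0$. Yet (1) has no solution. Theorem 2.3 therefore does not presuppose the solvability of (1), while the boundedness assertion of Theorem 3.2(ii) does not extend to all nonlinear mappings satisfying Condition 1.3.

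## References

[1] M. Aganagić and R. W. Cottle. A note on $Q$-matrices. *Mathematical Programming*, 16:374–377, 1979.

[2] M. Aganagić and R. W. Cottle. A constructive characterization of $Q_0$-matrices with nonnegative principal minors. *Mathematical Programming*, 37:223–231, 1987.

[3] M. Akian, X. Allamigeon, M. Boyet, and S. Gaubert. A convex programming approach to solve posynomial systems. arXiv:2005.07124, 2020.

[4] B. Chen and P. T. Harker. Smooth approximations to nonlinear complementarity problems. *SIAM Journal on Optimization*, 7:403–420, 1997.

[5] C. Chen and O. L. Mangasarian. Smoothing methods for convex inequalities and linear complementarity problems. *Mathematical Programming*, 71:51–69, 1995.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[7] A. Deshpande and S. Müller. Existence of a unique, nondegenerate solution to parametrized systems of generalized polynomial equations. arXiv:2409.11288, version of May 2026.

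[8] B. C. Eaves. On the basic theorem of complementarity. *Mathematical Programming*, 1:68–75, 1971.

[9] F. Facchinei and C. Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM Journal on Control and Optimization*, 37:1150–1161, 1999.

[10] M. S. Gowda and M. A. Tawhid. Existence and limiting behavior of trajectories associated with $P_0$-equations. *Computational Optimization and Applications*, 12:229–251, 1999.

[11] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

[12] M. Kojima, N. Megiddo, and T. Noma. Homotopy continuation methods for nonlinear complementarity problems. *Mathematics of Operations Research*, 16:754–774, 1991.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer-Verlag, 1991.

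[14] J. J. Moré. Classes of functions and feasibility conditions in nonlinear complementarity problems. *Mathematical Programming*, 6:327–338, 1974.

[15] A. Yoshise and H. Kato. A note on a continuation method for linear complementarity problems. Report No. 659, Institute of Socio-Economic Planning, University of Tsukuba, 1996.

[16] Y. B. Zhao and G. Isac. Properties of a multivalued mapping associated with some nonmonotone complementarity problems. *SIAM Journal on Control and Optimization*, 39:571–593, 2000.

[17] Y. B. Zhao and D. Li. Strict feasibility conditions in nonlinear complementarity problems. *Journal of Optimization Theory and Applications*, 107:641–664, 2000.
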